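\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\fr}{{\mathcal F}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\crr}{{\mathcal R}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\frj}{{\mathfrak J}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\eins}{{\mathbf 1}}
\newcommand{\ran}{{\mathrm{ran}}}
\newcommand{\ent}{{\mathrm{ent}}}
\newcommand{\sub}{{\mathrm{sub}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of Derandomization for Entanglement and Strong Subspace Transmission over Finite Arbitrarily Varying Quantum Channels}
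\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many qubits is shared randomness worth to two parties who transmit entanglement in the presence of a jammer? We answer this question in the worst case over all finite arbitrarily varying quantum channels (AVQCs).

Every sufficiently large random code with error $\lambda$ can be turned into a deterministic code with error $O(\lambda)$ at a cost of, to leading order, $2\log(1/\lambda)$ qubits. Our main result is that the factor $2$ is optimal. In particular, on suitable non-symmetrizable channels, shared randomness increases the reliability function of entanglement transmission by an arbitrarily large factor.

We also determine the worst-case cost of passing from deterministic entanglement transmission to deterministic strong subspace transmission. To leading order it is $\frac12\log(1/\lambda)$ qubits, and encoders that are not isometric are needed to attain it. Boche and N\"otzel showed that the two tasks have the same capacities and expected them to differ at finite blocklength. We find that even their reliability functions can differ by an arbitrarily large factor.

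Finally, a key of $\log(1/\lambda)$ bits, which to leading order is known to suffice for avoiding any loss, cannot in general be shortened. The lower bounds come from two explicit families of channels and allow arbitrary encoders and decoders.
\end{abstract}

\section{Introduction}
Two communication tasks with the same capacity need not be equally hard. A capacity only asks that the error vanish eventually, whereas a user prescribes an error and a number of channel uses. A resource that does not show in the capacity may then be worth a large part of the payload. In this work we measure that part for the transmission of quantum states under jamming.

The model is the following. A sender is connected to a receiver by $l$ uses of a quantum channel. For each use, a jammer selects the channel from a finite set $\fri=\{\cn_s\}_{s\in\bS}$. He knows the code, and the code has to work against all $|\bS|^l$ choices. This is a finite arbitrarily varying quantum channel (AVQC). The legitimate parties may share a key, that is, a random number which is hidden from the jammer and selects the code. Their performance can be judged in two ways. In \emph{entanglement transmission} one half of a maximally entangled state has to arrive, which is an average criterion. In \emph{strong subspace transmission} every pure state has to arrive, even one that is known to the jammer.

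Ahlswede, Bjelakovi\'c, Boche and N\"otzel \cite{abbn} proved that the two criteria give the same capacity. They also proved that a key does not increase this capacity if the AVQC is non-symmetrizable, and conjectured that it never does. Boche and N\"otzel \cite{bn} then began the study of finite resources and nonzero error. They showed that $O(1/\lambda)$ key values suffice for error $\lambda$ at rates below capacity \cite[Theorem 6]{bn}, and noted that $1/(2\lambda)$ values are necessary if the channel is symmetrizable. They extended the equivalence of the two criteria to every fixed error \cite[Theorem 7]{bn}, and remarked that they expect it to break down at finite blocklength.

These results suggest that for a non-symmetrizable channel the key is of no importance. We ask what is actually lost without it. Suppose a random code carries a certain number of qubits with error $\lambda$. How many of them must be given up to keep the error without a key? And how many must be given up to replace the average guarantee by a guarantee for every state?

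The answers are easiest to state for errors $\lambda\approx2^{-lE}$, with $E$ small enough for the remaining rate to be positive. For every finite AVQC, the exponent $E$ can be kept at the following prices.
\begin{center}
\begin{tabular}{lll}
\hline
from & to & price\\
\hline
random codes & deterministic codes, either criterion & rate loss $2E$\\
deterministic entanglement codes & deterministic strong subspace codes & rate loss $E/2$\\
random codes & codes with a limited key, no rate loss & key rate $E$\\
\hline
\end{tabular}
\end{center}
\emph{None of the three constants $2$, $\frac12$ and $1$ can be lowered} in a statement about all finite AVQCs (Theorem \ref{thm:constants}). Sufficiency in the third line is essentially Ahlswede's elimination technique \cite{ahlswede}. Our emphasis is on the three converses. The usual source of lower bounds for deterministic codes is symmetrizability, and it is not available here, since the channels in question have positive deterministic capacity.

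Let us explain where the factor $2$ comes from. A jammer who can destroy any one code forces the sender to choose privately among about $1/\lambda$ codes. The receiver then has to find out which of them was used. If $n$ qubits are reserved for checks, a wrong code passes with probability about $2^{-n}$, so that $2^{-n}/\lambda\lesssim\lambda$ is required. It would be twice as cheap to send the $\log(1/\lambda)$ bits that name the code. We construct channels on which neither this nor any other method improves on the checks. The factor $\frac12$ has a different origin. A maximally mixed qubit that the encoder scrambles into the data hides the input from the jammer as well as two random bits would.

We also give bounds for each finite blocklength. They contain two further terms, one logarithmic in the blocklength and one accounting for a short key. We show that both are nearly optimal among bounds that are uniform in the channel.

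We close with the earlier work that is nearest to ours. For a single known channel, Barnum, Knill and Nielsen \cite{bkn} pass from average to worst-case fidelity at the cost of one qubit, and show that isometric encoders suffice, in both cases up to a constant factor in the error. Both facts turn out to fail for AVQCs. The conversion for AVQCs in \cite[Lemma 21]{abbn}, which is the one used in \cite{bn}, selects a random subspace and spends more than $2\log(1/\lambda)$ qubits for an additional error $\lambda$. This is four times the optimum. A rate-preserving conversion for exponentially many noise channels appears in \cite{vapyc}. For adversaries who corrupt a limited fraction of the systems, short keys were obtained in \cite{ls} and keyless codes in \cite{cgs,bgg,mtw}. Leung and Smith \cite{ls} ask about the trade-off between distance, rate and key in that model. Recognizing a wrong decoding by a subspace test is the idea of purity testing \cite{bcgst}; see \cite{bkr} for Haar random tests against bounded families of adversaries. Error exponents and finite blocklengths for classical arbitrarily varying channels are studied in \cite{ht,kk}. We do not consider jammers with quantum inputs, for which we refer to \cite{bdnw,cyb}.

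\section{Notation}
Hilbert spaces are complex and of finite dimension. We write $\mathcal C(\hr,\kr)$ for the set of channels (completely positive trace preserving maps) from $\hr$ to $\kr$, and $\cn^\ast$ for the adjoint of a channel $\cn$. The maximally mixed state on $\fr$ is $\pi_\fr$, or just $\pi$. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. For a projection $P$ we put $P^\perp:=\eins-P$. Tensor factors $\eins$ are often omitted.

The entanglement fidelity of a state $\rho$ with purification $\varphi$ under a channel $\Lambda$ with Kraus operators $L_i$ is
\[
F_e(\rho,\Lambda):=\langle\varphi,(\mathrm{id}\otimes\Lambda)(\proj\varphi)\varphi\rangle=\sum_i|\tr(\rho L_i)|^2 .
\]
We set $[n]:=\{1,\dots,n\}$. The Hamming distance is $d$, the binary entropy is $h$, and $\log$ and $\ln$ are the logarithms to the bases $2$ and $e$. For $s=(s_1,\dots,s_l)\in\bS^l$ we write $\cn_s:=\cn_{s_1}\otimes\dots\otimes\cn_{s_l}$.

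\section{Definitions}
Let $\fri=\{\cn_s\}_{s\in\bS}\subset\mathcal C(\hr,\kr)$ be a finite AVQC. Codes and criteria are those of \cite{abbn,bn}. A larger output space for the decoder, as allowed there, would not change the optimal errors.

\begin{definition}[Codes and errors]
A deterministic $(l,k)$-code is a pair of channels $\cP\in\mathcal C(\cc^k,\hr^{\otimes l})$ and $\crr\in\mathcal C(\kr^{\otimes l},\cc^k)$. A random $(l,k)$-code is a Borel probability measure $\gamma$ on such pairs. It has $K$ keys if it is the uniform distribution on a list of $K$ pairs, with repetitions allowed. With $\Lambda_s:=\int\crr\circ\cn_s\circ\cP\,d\gamma$, its entanglement error and its subspace error are
\[
\max_{s\in\bS^l}\big(1-F_e(\pi,\Lambda_s)\big)\qquad\text{and}\qquad
\max_{s\in\bS^l}\ \max_{\|\psi\|=1}\big(1-\langle\psi,\Lambda_s(\proj\psi)\psi\rangle\big).
\]
Their minima over all $(l,k)$-codes with $K$ keys are $\lambda_\ent(l,k,K)$ and $\lambda_\sub(l,k,K)$. The minimal entanglement error of all random $(l,k)$-codes is $\lambda_\ran(l,k)$.
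\end{definition}

The minima exist by compactness. Note that a deterministic code may use private randomness. The average of $\langle\psi,\Lambda(\proj\psi)\psi\rangle$ over unit vectors equals $(kF_e(\pi,\Lambda)+1)/(k+1)$ \cite{hhh}. Therefore the entanglement error of a code is at most $\frac32$ times its subspace error. Keeping a single key value shows that
\begin{equation}\label{eq:onekey}
\lambda_\ent(l,k,1)\le K\lambda_\ent(l,k,K),\qquad \lambda_\sub(l,k,1)\le K\lambda_\sub(l,k,K).
\end{equation}

\begin{definition}[Reliability functions]
For a rate $R>0$ and a key rate $\kappa\ge0$ let
\[
E_\ent(\fri,R,\kappa):=\sup\ \liminf_{l\to\infty}-\tfrac1l\log\lambda_\ent(l,k_l,K_l),
\]
where the supremum is over all sequences with $\liminf\frac1l\log k_l\ge R$ and $\limsup\frac1l\log K_l\le\kappa$. The functions $E_\sub(\fri,R,\kappa)$ and $E_\ran(\fri,R)$ are obtained in the same way from $\lambda_\sub$ and $\lambda_\ran$. We omit $\kappa$ when it is zero.
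\end{definition}

We have $E_\sub\le E_\ent\le E_\ran$. By (\ref{eq:onekey}), $E_\ent(\fri,R)$ and $E_\sub(\fri,R)$ are the reliability functions of deterministic codes, and
\begin{equation}\label{eq:keyrate}
E_\ent(\fri,R,\kappa)\le E_\ent(\fri,R)+\kappa,\qquad E_\sub(\fri,R,\kappa)\le E_\sub(\fri,R)+\kappa .
\end{equation}

Our converses use two families of channels. In both, the input consists of a label $x\in[g]$ and a data system, and the jammer does harm by guessing the label.

\begin{definition}[The channels $\fri_{q,g}$]
Let $a,g\in\nn$, $q=2^a$, $\hr=\cc^g\otimes\cc^q$ and $\bS=\{0\}\cup[g]$. Let $\omega=(\omega_x)_{x\in[g]}$ be a table of independent, uniformly distributed Pauli operators on $a$ qubits. For an input $\rho$ put $\rho_x:=(\langle x|\otimes\eins)\rho(|x\rangle\otimes\eins)$ for $x\in[g]$, and $\rho_0:=0$. Then $\fri_{q,g}$ consists of the channels
\[
\cn_s(\rho):=\EE_\omega\ \proj\omega\otimes\Big(\sum_{x\neq s}\omega_x\rho_x\omega_x^\ast+\tr(\rho_s)\proj\perp\Big),
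\]
where the vectors $|\omega\rangle$ are orthonormal and $|\perp\rangle$ is a unit vector orthogonal to $\cc^q$.
\end{definition}

Thus the label is measured and discarded. If the jammer has guessed it, the data is erased. Otherwise the data is encrypted with one entry of a table, and the receiver is given the table but not the label. The letter $s=0$ never erases. The construction is reminiscent of the retro-correctable channels of \cite{bdss}.

\begin{definition}[The channels $\frj_g$]
Let $\hr=\cc^g\otimes\cc^2$ and $\bS=[g]$. The channel $\cn_s$ of $\frj_g$ has the two Kraus operators
\[
L_{s,b}|x,y\rangle:=2^{-1/2}(-1)^{by}\,|x,y\rangle\otimes|b\cdot1_{x\neq s}\rangle\otimes|s\rangle,\qquad b\in\{0,1\}.
\]
\end{definition}

Here the data qubit suffers a random phase flip. The receiver obtains the label and the jammer's letter. He is also told whether the flip occurred, unless the two coincide.

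\section{Main Results}
The first two theorems hold for every finite AVQC $\fri$ and every blocklength.

\begin{theorem}[Removing the key]\label{thm:derand}
Let $l,k,m,K,T\in\nn$ with $m\le k$, and put $u:=\ln(8KT|\bS|^l)$. Then
\[
\sqrt{\lambda_\sub(l,m,K)}\le\sqrt{\lambda_\ran(l,k)}+7\sqrt{\frac{u}{KT}}+14\sqrt{\frac{(T-1)(m+u)}{k}} .
\]
\end{theorem}

\begin{remark}\label{rem:cost}
Let $\lambda_\ran(l,k)\le\lambda$ with $0<\lambda\le1$, and put $v:=\ln(8|\bS|^l/\lambda)$. For $K\le v/\lambda$ take $T=\lceil v/(K\lambda)\rceil$ and $m=\lfloor K\lambda^2k/v\rfloor$. Then $u\le2v$. If $k$ is large enough that $m\ge v$, we obtain subspace error $O(\lambda)$ at a cost of
\begin{equation}\label{eq:cost}
2\log(1/\lambda)-\log K+\log v+O(1)
\end{equation}
qubits. With $K=\lceil v/\lambda\rceil$ we may take $T=1$ and $m=k$, and there is no cost.

The choice $K=1$, $T=l^2$, $m=\lfloor k/l^3\rfloor$ shows that the capacities are unaffected, as conjectured in \cite{abbn}. All of the separations below are therefore invisible at that level.
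\end{remark}

\begin{theorem}[From entanglement to strong subspace transmission]\label{thm:sub}
Let $l,k,m,r,K\in\nn$ with $mr\le k$, and put $u:=\ln(8|\bS|^l)$. Then
\[
\sqrt{\lambda_\sub(l,m,K)}\le\sqrt{\lambda_\ent(l,k,K)}+7\sqrt{\frac{m+u}{Kkr}} .
\]
\end{theorem}

\begin{remark}
For $m=\lfloor k/r\rfloor\ge u$ the last term is at most $10/(r\sqrt K)$. Without a key, an error of order $\lambda$ is thus kept at a cost of $\frac12\log(1/\lambda)+O(1)$ qubits.
\end{remark}

\begin{corollary}\label{cor:exp}
Let $\fri$ be a finite AVQC, $R>0$, $0<E<\infty$ and $0\le\kappa\le E$.
\begin{enumerate}
\item If $E_\ran(\fri,R)\ge E$ and $2E-\kappa<R$, then $E_\sub(\fri,R-2E+\kappa,\kappa)\ge E$.
\item If $E_\ent(\fri,R,\kappa)\ge E$ and $\frac12(E-\kappa)<R$, then $E_\sub(\fri,R-\frac12(E-\kappa),\kappa)\ge E$.
\item If $E_\ran(\fri,R)\ge E$, then $E_\sub(\fri,R,E)\ge E$.
\end{enumerate}
\end{corollary}

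We come to the converses. The first one determines the deterministic reliability functions of $\fri_{q,g}$ up to an additive constant, for large $g$ and in a range of rates.

\begin{theorem}[Shared randomness increases reliability]\label{thm:first}
Let $q=2^a$ and $(a+6)/3\le R<a$. Then $\lim_{g\to\infty}E_\ran(\fri_{q,g},R)=\infty$, whereas
\[
\frac{a-R}2\ \le\ \liminf_{g\to\infty}E_\sub(\fri_{q,g},R)\ \le\ \sup_{g}E_\ent(\fri_{q,g},R)\ \le\ \frac{a-R}2+3 .
\]
\end{theorem}

For large $g$ these channels have positive deterministic capacity, so they are not symmetrizable. The same family accounts for the other two terms in (\ref{eq:cost}), if we let the channel depend on the error or on the blocklength.

\begin{theorem}[Short keys and constant errors]\label{thm:finite}\leavevmode
\begin{enumerate}
\item For $\fri_{q,g}$ we have $\lambda_\ran(1,q)\le1/g$. If $\lambda_\ent(1,k,K)\le\lambda$ and $1/k\le\lambda\le1/(192K)$, then
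\[
\log k\le\log q-2\log(1/\lambda)+\log K+25 .
\]
\item For $\fri_{2,l^2}$ we have $\lambda_\ran(l,2^l)\le1/l$. If $l$ is sufficiently large and $\lambda_\ent(l,k,1)\le1/4$, then
\[
\log k\le l-\log l+\log\log l+8 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $g=\lceil1/\lambda\rceil$ and large $q$, the first part matches (\ref{eq:cost}) up to $\log\log(1/\lambda)+O(1)$. It exhibits a threshold. Every key bit saves one qubit until $K$ is of order $1/\lambda$, and at that point half of the cost is still there. By Remark \ref{rem:cost}, another $\log\log(1/\lambda)+O(1)$ key bits remove it entirely. In the second part, Theorem \ref{thm:derand} reaches error $1/4$ at a cost of $\log l+\log\log l+O(1)$ qubits.
\end{remark}

\begin{theorem}[The two criteria have different reliability functions]\label{thm:second}
Let $0<\Delta<1/2$, $\kappa\ge0$ and $R_g:=\log(2g)-\Delta$. Then $\lim_{g\to\infty}E_\ent(\frj_g,R_g)=\infty$, whereas
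\[
\lim_{g\to\infty}E_\sub(\frj_g,R_g,\kappa)=\sup_gE_\sub(\frj_g,R_g,\kappa)=2\Delta+\kappa .
\]
For deterministic codes of rate $R_g$ with isometric encoders, the exponent of the subspace error is at most $\Delta$, for every $g$.
\end{theorem}

Together, these results give the constants announced in the introduction.

\begin{theorem}[The three constants]\label{thm:constants}
Let $c\ge0$. Consider the following implications, each required for all finite AVQCs and all real $R,E>0$, with $cE<R$ in the first two.
\begin{enumerate}
\item $E_\ran(\fri,R)\ge E\ \Rightarrow\ E_\ent(\fri,R-cE)\ge E$. This holds if and only if $c\ge2$.
\item $E_\ent(\fri,R)\ge E\ \Rightarrow\ E_\sub(\fri,R-cE)\ge E$. This holds if and only if $c\ge\frac12$.
\item $E_\ran(\fri,R)\ge E\ \Rightarrow\ E_\ent(\fri,R,cE)\ge E$. This holds if and only if $c\ge1$.
\end{enumerate}
The first and third statements remain true with $E_\sub$ in place of $E_\ent$.
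\end{theorem}

\begin{remark}
These are worst-case statements, and the examples have large alphabets. A particular channel may allow cheaper conversions. For key rates $0<\kappa<E$ we have not determined whether the loss $2E-\kappa$ in Corollary \ref{cor:exp} is optimal. Theorem \ref{thm:finite} proves the corresponding statement only for a single use of a large channel.
\end{remark}

\section{Proofs}
We prove the results in the order in which they were stated.

\subsection{Converting codes}
This subsection contains the proofs of Theorems \ref{thm:derand} and \ref{thm:sub} and of Corollary \ref{cor:exp}. We need three lemmas. The first one bounds the infidelity by a linear function of the input.

\begin{lemma}\label{lem:Q}
For every $\Lambda\in\mathcal C(\cc^k,\cc^k)$ there is an operator $0\le Q\le4\eins$ such that $1-F_e(\rho,\Lambda)\le\tr(\rho Q)$ for all states $\rho$, with equality for $\rho=\pi$.
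\end{lemma}
\begin{proof}
Take Kraus operators $L_i$, put $c_i:=\tr(\pi L_i)$ and $Q:=\sum_i(L_i-c_i\eins)^\ast(L_i-c_i\eins)$. Then
\[
\tr(\rho Q)=1-F_e(\rho,\Lambda)+\sum_i|\tr(\rho L_i)-c_i|^2,
\]
and $Q\le2\sum_i(L_i^\ast L_i+|c_i|^2\eins)\le4\eins$.
\end{proof}

The second one combines a net with a comparison of Haar and Gaussian variables. The method is that of \cite{bhlsw,hhl}.

\begin{lemma}\label{lem:conc}
Let $0\le Q_1,\dots,Q_J\le b\eins$ be operators on $\cc^k$, where $b>0$. Let $W_1,\dots,W_J:\cc^m\otimes\cc^r\to\cc^k$ be independent Haar distributed isometries, and put
\[
A:=\sum_j\tr_{\cc^r}(W_j^\ast Q_jW_j),\qquad\mu:=\frac rk\sum_j\tr Q_j .
\]
For every $u>0$, with probability at least $1-2e^{-u}$,
\[
\|A\|^{1/2}\le\sqrt\mu+\sqrt{2b(5m+u)/k}.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $\psi\in\cc^m$. Then $Y:=\langle\psi,A\psi\rangle=\sum_j\tr(Q_jV_jV_j^\ast)$ with independent Haar isometries $V_j:\cc^r\to\cc^k$. We realize $V_j$ as the polar part of a $k\times r$ matrix $G_j$ with independent centered complex Gaussian entries of variance $1/k$. Since $V_j$ is independent of $G_j^\ast G_j$ and $\EE G_j^\ast G_j=\eins$, we have $\EE[G_jG_j^\ast\,|\,V_j]=V_jV_j^\ast$.

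Let $q_{j,i}$ be the eigenvalues of $Q_j$ and $c:=b/k$. For real $t$ with $c|t|<1$, Jensen's inequality gives
\[
\EE e^{tY}\le\prod_j\EE e^{t\tr(Q_jG_jG_j^\ast)}=\prod_{j,i}(1-tq_{j,i}/k)^{-r}.
\]
From $-\ln(1-y)\le y+y^2/(2(1-|y|))$ for $|y|<1$ we get
\[
\ln\EE e^{t(Y-\mu)}\le\frac{\mu ct^2}{2(1-c|t|)} .
\]
By the Chernoff bound for sub-gamma variables \cite[Section 2.4]{blm}, it follows that $|Y-\mu|\le\sqrt{2\mu cv}+cv$ except with probability $2e^{-v}$, for every $v>0$.

The unit sphere of $\cc^m$ has a $\frac14$-net with at most $9^{2m}\le e^{5m}$ points. The norm of a self-adjoint operator is at most twice the largest modulus of its quadratic form on such a net. We apply this to $A-\mu\eins$ and take $v=5m+u$. With the claimed probability,
\[
\|A\|\le\mu+2\sqrt{2\mu cv}+2cv=(\sqrt\mu+\sqrt{2cv})^2 .\qedhere
\]
\end{proof}

The third one is a variant of the quantum union bound of Sen and Gao \cite{sen,gao}.

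\begin{lemma}\label{lem:seq}
Let $\Psi$ be a unit vector, let $\Pi_1,\dots,\Pi_n,\Theta$ be projections, and put $\alpha:=\sum_i\|\Pi_i\Psi\|^2$. Then
\[
1-\|\Theta\,\Pi_n^\perp\cdots\Pi_1^\perp\Psi\|^2\le\big(\|\Theta^\perp\Psi\|+\sqrt{5\alpha}\big)^2 .
\]
\end{lemma}
\begin{proof}
Let $\Psi_0:=\Psi$, $\Psi_i:=\Pi_i^\perp\Psi_{i-1}$ and $c_i:=\|\Pi_i(\Psi-\Psi_{i-1})\|^2$. The decomposition $\Psi-\Psi_i=\Pi_i\Psi+\Pi_i^\perp(\Psi-\Psi_{i-1})$ is orthogonal. Taking squared norms and summing over $i$ yields $\|\Psi-\Psi_n\|^2+\sum_ic_i=\alpha$. Hence
\[
1-\|\Psi_n\|^2=\sum_i\|\Pi_i\Psi_{i-1}\|^2\le2\sum_i\big(\|\Pi_i\Psi\|^2+c_i\big)\le4\alpha
\]
and $\|\Theta^\perp\Psi_n\|\le\|\Theta^\perp\Psi\|+\sqrt\alpha$. The claim follows from $1-\|\Theta\Psi_n\|^2=1-\|\Psi_n\|^2+\|\Theta^\perp\Psi_n\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:derand}]
Put $J:=KT$, $\lambda:=\lambda_\ran(l,k)$ and $\zeta:=(T-1)(m+u)/k$. Note that $u>2$.

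1) \emph{Sampling.} As in \cite{ahlswede}, draw $J$ codes $(\cP_j,\crr_j)$ independently from an optimal random code. Write $\Lambda_{i,j,s}:=\crr_i\circ\cn_s\circ\cP_j$, and let $Q_{j,s}$ be the operator of Lemma \ref{lem:Q} for $\Lambda_{j,j,s}$. For fixed $s$, the numbers $\tr(\pi Q_{j,s})$ are independent, lie in $[0,1]$, and have mean and variance at most $\lambda$. By Bernstein's inequality,
\[
\frac1J\sum_j\tr(\pi Q_{j,s})\le\lambda+\sqrt{2\lambda u/J}+\frac u{3J}\le\big(\sqrt\lambda+\sqrt{u/J}\big)^2
\]
except with probability $e^{-u}$. We fix codes for which this holds for all $s\in\bS^l$, and divide $[J]$ into $K$ groups of size $T$.

2) \emph{Check subspaces.} Let $W_j:\cc^m\to\cc^k$ be independent Haar isometries. Since $8(5m+u)/k\le28u$, Lemma \ref{lem:conc} with $r=1$ and $b=4$ gives
\begin{equation}\label{eq:own}
\Big\|\frac1J\sum_jW_j^\ast Q_{j,s}W_j\Big\|^{1/2}\le\sqrt\lambda+7\sqrt{u/J}
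\end{equation}
except with probability $2e^{-u}$. Next let $B_{j,s}:=\sum_i\Lambda_{i,j,s}^\ast(W_iW_i^\ast)$, where $i$ runs through the members of the group of $j$ other than $j$. We claim that
\begin{equation}\label{eq:other}
\|W_j^\ast B_{j,s}W_j\|\le36\zeta
\end{equation}
except with probability $4e^{-u}$. For $T=1$ there is nothing to prove. For $T\ge2$ we have $\tr(\pi B_{j,s})=\sum_i\tr(W_i^\ast\Lambda_{i,j,s}(\pi)W_i)$. Lemma \ref{lem:conc}, with $(1,m)$ in place of $(m,r)$ and with $b=1$, gives
\[
\sqrt{\tr(\pi B_{j,s})}\le\sqrt{(T-1)m/k}+\sqrt{7u/k}\le\sqrt{8\zeta}
\]
except with probability $2e^{-u}$. The operator $B_{j,s}$ is independent of $W_j$ and at most $(T-1)\eins$. Conditioning on it and applying the lemma once more gives $\|W_j^\ast B_{j,s}W_j\|^{1/2}\le\sqrt{8\zeta}+\sqrt{10\zeta}\le6\sqrt\zeta$, which proves the claim.

Summed over all $j$ and $s$, the failure probabilities are at most $6J|\bS|^le^{-u}=3/4$. We fix isometries that satisfy (\ref{eq:own}) and (\ref{eq:other}) throughout.

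3) \emph{The code.} The key selects a group. The sender chooses $j$ in this group privately and uniformly, and encodes $\rho$ as $\cP_j(W_j\rho W_j^\ast)$. The receiver adds an ancilla $\mathcal A$ in a state $|0\rangle$. We choose $\mathcal A$ so that there are unitaries $U_i:\kr^{\otimes l}\otimes\mathcal A\to\cc^k\otimes\mathcal E$ with $\crr_i(\sigma)=\tr_{\mathcal E}U_i(\sigma\otimes\proj0)U_i^\ast$ for all $i$. The receiver measures the projections $\Pi_i:=U_i^\ast W_iW_i^\ast U_i$ of the group in increasing order. At the first success he applies $U_i$, discards $\mathcal E$ and inverts $W_i$. If no test succeeds, he outputs a fixed state.

Fix $s$, $j$ and a unit vector $\psi\in\cc^m$. Let $\Psi$ purify the receiver's state before the tests, and put $\Theta:=U_j^\ast W_j\proj\psi W_j^\ast U_j\le\Pi_j$. By Lemma \ref{lem:Q} and (\ref{eq:other}),
\[
\|\Theta^\perp\Psi\|^2\le e_j:=\langle\psi,W_j^\ast Q_{j,s}W_j\psi\rangle,\qquad
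\sum_{i\neq j}\|\Pi_i\Psi\|^2=\langle\psi,W_j^\ast B_{j,s}W_j\psi\rangle\le36\zeta,
\]
where the sum is over the group. Let $\Psi'$ be the unnormalized vector obtained when all tests before $j$ fail. The branch in which the receiver stops at $j$ contributes $\|\Theta\Psi'\|^2$ to the fidelity. By Lemma \ref{lem:seq}, the error given $j$ is therefore at most $(\sqrt{e_j}+14\sqrt\zeta)^2$. The index $j$ is uniform on $[J]$, so Minkowski's inequality and (\ref{eq:own}) finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Let $(\cP_j,\crr_j)_{j\in[K]}$ attain $\lambda_\ent(l,k,K)$, and let $Q_{j,s}$ be the operator of Lemma \ref{lem:Q} for $\crr_j\circ\cn_s\circ\cP_j$. Take independent Haar isometries $W_j:\cc^m\otimes\cc^r\to\cc^k$. With key $j$, the sender encodes $\rho$ as $\cP_j(W_j(\rho\otimes\pi_{\cc^r})W_j^\ast)$. The receiver applies $\crr_j$, then a channel that inverts $W_j$ on its range, and then discards $\cc^r$.

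On input $\psi$, the old code is fed a uniform mixture of the vectors $W_j(\psi\otimes|i\rangle)$, $i\in[r]$. By Lemma \ref{lem:Q} the error is at most
\[
\frac1{Kr}\Big\langle\psi,\sum_j\tr_{\cc^r}(W_j^\ast Q_{j,s}W_j)\,\psi\Big\rangle .
\]
We apply Lemma \ref{lem:conc} with $b=4$ and $\mu\le Kr\lambda_\ent(l,k,K)$. With probability at least $3/4$, the square root of the error is at most $\sqrt{\lambda_\ent(l,k,K)}+\sqrt{8(5m+u)/(Kkr)}$ for all $s$ and $\psi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Let $E'<E$, and take a sequence of $(l,k_l)$-codes of the assumed kind with rate at least $R$ and exponent at least $E'$.

For the first statement, use Theorem \ref{thm:derand} with $K=\lceil2^{l\kappa}\rceil$, $T=\lceil2^{l(E-\kappa)}\rceil$ and $m=\lfloor k_l2^{-l(2E-\kappa)}\rfloor$. For the third, use it with $K=\lceil2^{lE}\rceil$, $T=1$ and $m=k_l$. For the second, repeat the list of $K_l$ codes $\lceil2^{l\kappa}/K_l\rceil$ times. There are then at least $2^{l\kappa}$ keys, and the key rate is $\kappa$. Now use Theorem \ref{thm:sub} with $r=\lceil2^{l(E-\kappa)/2}\rceil$ and $m=\lfloor k_l/r\rfloor$.

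In each case $u=O(l)$, while $m$ grows exponentially. The additional terms are $O(\sqrt l\,2^{-lE/2})$, so the new codes have exponent at least $E'$.
\end{proof}

\subsection{Deterministic codes for the channels $\fri_{q,g}$}
Here we prove Theorems \ref{thm:first} and \ref{thm:finite}. The argument plays two attacks against each other. To survive a jammer who imitates him, the sender must make his labels hard to guess. The output is then spread over many more dimensions than the code has. Against a second jamming sequence, two such outputs overlap too much for the receiver to tell them apart.

We first describe the transmission. Fix a deterministic $(l,k)$-code and a subspace $\fr\subset\cc^k$, and let $\Phi$ be a maximally entangled vector of a reference system and $\fr$. After encoding, the measurement of the labels gives a word $x\in[g]^l$ with some probability $p(x)$. It leaves the reference and the $l$ data systems in a state $\rho_x$. The sequence $s$ erases the positions $I=I(x,s):=\{i:x_i=s_i\}$. Let $\omega=(\omega_{i,y})_{i\in[l],y\in[g]}$ collect the $l$ tables. We write $\rho_x^{\omega,I}$ for the state obtained from $\rho_x$ by tracing out the positions in $I$ and conjugating with $\bigotimes_{i\notin I}\omega_{i,x_i}$.

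Given $\omega$ and $I$, the decoder acts on the remaining data systems as a channel $\crr_{\omega,I}$, which does not otherwise depend on $x$ or $s$. With $G_{\omega,I}:=(\mathrm{id}\otimes\crr_{\omega,I}^\ast)(\proj\Phi)$ we have
\[
F_e(\pi_\fr,\Lambda_s)=\sum_xp(x)\,\EE\tr\big(G_{\omega,I(x,s)}\,\rho_x^{\omega,I(x,s)}\big),
\]
where $\EE$ is the average over $\omega$. We have $0\le G_{\omega,I}\le\eins$, and the partial trace of $G_{\omega,I}$ over the reference is $\crr_{\omega,I}^\ast(\pi_\fr)\le\eins/\dim\fr$. Hence, for every projection $P$ on the remaining data systems,
\begin{equation}\label{eq:G}
\|PG_{\omega,I}P\|_2^2\le\tr(PG_{\omega,I}P)\le\frac{\tr P}{\dim\fr},\qquad\|G_{\omega,I}\|\le\frac{q^{l-|I|}}{\dim\fr}.
\end{equation}
Moreover, if $x$ and $x'$ agree on $I$, then
\begin{equation}\label{eq:overlap}
\EE\tr\big(\rho_x^{\omega,I}\rho_{x'}^{\omega,I}\big)\le q^{-d(x,x')} .
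\end{equation}
Indeed, the operators $\omega_{i,x_i}$ with $x_i\neq x_i'$ do not occur in the second state. Averaging over them turns the first state into a tensor product with $d(x,x')$ maximally mixed factors, whose norm is at most $q^{-d(x,x')}$.

The second jamming sequence comes from the following lemma. It is a coordinatewise form of the familiar fact that the equality function has large monochromatic rectangles under product distributions.

\begin{lemma}\label{lem:box}
For any two distributions $p_0,p_1$ on $[g]^l$ there are product sets $X_\beta=X_{\beta,1}\times\dots\times X_{\beta,l}$, $\beta=0,1$, with $p_0(X_0)p_1(X_1)\ge8^{-l}$ and the following property: for each $i$, the sets $X_{0,i}$ and $X_{1,i}$ are either disjoint or equal to the same singleton. If $l=1$ and $\sum_xp_0(x)p_1(x)\le\frac12$, they can be chosen disjoint.
\end{lemma}
\begin{proof}
Let $l=1$. If $\sum_xp_0(x)p_1(x)\le\frac12$, take a uniformly random subset $X_0$ and its complement $X_1$. The mean of $p_0(X_0)p_1(X_1)$ is $\frac14(1-\sum_xp_0(x)p_1(x))\ge\frac18$. Otherwise, since $\sum_x\sqrt{p_0(x)p_1(x)}\le1$, some $x$ has $\sqrt{p_0(x)p_1(x)}>\frac12$, and we take $X_0=X_1=\{x\}$.

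For general $l$, apply this to the marginals of the first coordinate, condition $p_\beta$ on $x_1\in X_{\beta,1}$, and continue with the next coordinate.
\end{proof}

\begin{lemma}\label{lem:main}
Consider a deterministic $(l,k)$-code for $\fri_{q,g}$ with $k\ge2$ and entanglement error at most $\lambda$. There is an $s\in\bS^l$ such that $\lambda':=1-F_e(\pi,\Lambda_s)$ satisfies
\[
\lambda'>\frac{8^{-l}}{12}\qquad\text{or}\qquad\lambda'\Big(\lambda+\frac1k\Big)\ge2^{-18}\frac{k}{(64q)^l}.
\]
If $l=1$ and $\lambda+1/k\le1/12$, one can take $s=0$.
\end{lemma}
\begin{proof}
Split $\cc^k=\fr_0\oplus\fr_1$ orthogonally with $k_\beta:=\dim\fr_\beta\ge k/3$. Since $\pi_{\fr_\beta}\le3\pi$, Lemma \ref{lem:Q} gives
\begin{equation}\label{eq:halves}
1-F_e(\pi_{\fr_\beta},\Lambda_s)\le3\big(1-F_e(\pi,\Lambda_s)\big)\qquad\text{for all }s\in\bS^l .
\end{equation}
We use the description above for both subspaces and mark its objects with the index $\beta$.

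1) \emph{The labels are spread out.} Let the jammer send a word $x'$ drawn from $p_\beta$, independently of $x$. Exactly $d(x,x')$ positions survive. If $q^{d(x,x')}\le k_\beta/2$, the conditional fidelity is at most $\frac12$ by (\ref{eq:G}). By (\ref{eq:halves}), this event has probability at most $6\lambda$. Outside it we have $q^{-d(x,x')}<6/k$. Thus
\begin{equation}\label{eq:nu}
\sum_{x,x'}p_\beta(x)p_\beta(x')\,q^{-d(x,x')}\le\nu:=6(\lambda+1/k).
\end{equation}

2) \emph{Choice of $s$.} Take $X_0,X_1$ from Lemma \ref{lem:box}, and let $I$ be the set of positions at which they are the same singleton. Let $s_i$ be the common letter for $i\in I$, and $s_i=0$ otherwise. Then $I(x,s)=I$ for all $x\in X_0\cup X_1$. The diagonal terms of (\ref{eq:nu}) and the Cauchy--Schwarz inequality give $\sum_xp_0(x)p_1(x)\le\nu$. So we can have $s=0$ if $l=1$ and $\nu\le\frac12$.

From now on assume $\lambda'\le8^{-l}/12$. Put $w_\beta:=p_\beta(X_\beta)\ge8^{-l}$ and $G_\beta:=G_{\beta,\omega,I}$, and let
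\[
\tau_\beta:=\sum_{x\in X_\beta}p_\beta(x)\rho_{\beta,x}^{\omega,I}.
\]
This operator depends on $\omega$ and has trace $w_\beta$. By (\ref{eq:overlap}), (\ref{eq:nu}) and (\ref{eq:halves}),
\begin{equation}\label{eq:tau}
\EE\|\tau_\beta\|_2^2\le\nu,\qquad\EE\tr\big((\eins-G_\beta)\tau_\beta\big)\le3\lambda'\le w_\beta/4 .
\end{equation}

3) \emph{The outputs have much weight on small eigenvalues.} Let $\sigma_\beta$ be the partial trace of $\tau_\beta$ over the reference, and put $\theta:=192\cdot8^l\nu/k$. Let $P_\beta$ project onto the eigenvectors of $\sigma_\beta$ with eigenvalue above $\theta$, and let $\tilde\sigma_\beta:=P_\beta^\perp\sigma_\beta$. Then $\tr P_\beta\le w_\beta/\theta$. The Cauchy--Schwarz inequality, (\ref{eq:G}) and (\ref{eq:tau}) give
\[
\EE\tr(P_\beta G_\beta P_\beta\tau_\beta)\le\sqrt{\frac{3w_\beta\nu}{k\theta}}=\frac{\sqrt{8^{-l}w_\beta}}8\le\frac{w_\beta}8 .
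\]
Since $G_\beta\le2P_\beta G_\beta P_\beta+2P_\beta^\perp$, we obtain $\frac34w_\beta\le\EE\tr(G_\beta\tau_\beta)\le\frac14w_\beta+2\,\EE\tr\tilde\sigma_\beta$. Therefore
\[
\EE\tr\tilde\sigma_\beta\ge w_\beta/4 .
\]

4) \emph{These parts overlap.} The operator $\tilde\sigma_\beta$ is a function of the $\omega_{i,y}$ with $i\notin I$ and $y\in X_{\beta,i}$. The index sets for $\beta=0$ and $\beta=1$ are disjoint, so $\tilde\sigma_0$ and $\tilde\sigma_1$ are independent.

Multiply the whole table of a position $i\notin I$ from the left by a fixed Pauli operator. Up to irrelevant phases, this preserves the distribution of $\omega$. It conjugates $\sigma_\beta$, and hence $\tilde\sigma_\beta$, by that operator. It follows that $\EE\tilde\sigma_\beta$ commutes with all Pauli operators and is a multiple of the identity. Consequently
\begin{equation}\label{eq:lower}
\EE\tr(\tilde\sigma_0\tilde\sigma_1)=\frac{\EE\tr\tilde\sigma_0\cdot\EE\tr\tilde\sigma_1}{q^{l-|I|}}\ge\frac{8^{-l}}{16\,q^l}.
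\end{equation}

5) \emph{The decoder separates them.} Let $M$ be the image under $\crr_{\omega,I}^\ast$ of the projection onto $\fr_0$. Then $G_0\le M$ and $G_1\le\eins-M$. Using $\tilde\sigma_\beta\le\theta\eins$, $\tilde\sigma_\beta\le\sigma_\beta$ and $0\le M\le\eins$, we find
\begin{align*}
\tr(\tilde\sigma_0\tilde\sigma_1)=\|\tilde\sigma_0^{1/2}\tilde\sigma_1^{1/2}\|_2^2
&\le2\|\tilde\sigma_0^{1/2}(\eins-M)\tilde\sigma_1^{1/2}\|_2^2+2\|\tilde\sigma_0^{1/2}M\tilde\sigma_1^{1/2}\|_2^2\\
&\le2\theta\big(\tr((\eins-M)\sigma_0)+\tr(M\sigma_1)\big).
\end{align*}
(This splitting is the one behind the hypothesis testing bound of \cite{ns}.) By (\ref{eq:tau}), the mean of the right-hand side is at most $12\theta\lambda'$. We compare this with (\ref{eq:lower}) and insert $\theta$ and $\nu$. Since $16\cdot12\cdot192\cdot6<2^{18}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
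Let the key be a uniformly distributed word $x\in[g]^l$, which the sender uses for his labels. The receiver can then undo the Pauli operators. Whatever $s$ is, the positions are erased independently, each with probability at most $1/g$. More than $\delta l$ of them are erased with probability at most $2^lg^{-\delta l}$.

Choose $\delta\in(0,\frac12)$ with $a(1-2h(\delta))>R$. By the Gilbert--Varshamov bound of Calderbank and Shor \cite{cs}, for all large $l$ there is a quantum code on $al$ qubits with dimension at least $2^{lR}$ and distance greater than $\delta al$. It corrects the erasure of any $\delta l$ or fewer positions. Hence $E_\ran(\fri_{q,g},R)\ge\delta\log g-1$, which tends to infinity with $g$.

This argument works at every rate below $a$. For $0<E<(a-R)/2$ and large $g$ we therefore have $E_\ran(\fri_{q,g},R+2E)\ge E$, and Corollary \ref{cor:exp} gives $E_\sub(\fri_{q,g},R)\ge E$.

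For the upper bound put $E:=(a-R)/2+3$. The assumption on $R$ gives $3<E\le R$. Suppose that $E_\ent(\fri_{q,g},R)>E$. Then there are $\varepsilon>0$ and deterministic codes with $k_l\ge2^{l(R-o(1))}$ and errors $\lambda_l\le2^{-l(E+\varepsilon)}$ for all large $l$. The first alternative of Lemma \ref{lem:main} eventually fails, because $E>3$. The left-hand side of the second alternative is at most $2^{-l(2E+\varepsilon-o(1))}$, because $R\ge E$. Its right-hand side is at least $2^{-l(a+6-R+o(1))}=2^{-l(2E+o(1))}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Using the labels as the key, without any erasure code, gives $\lambda_\ran(l,q^l)\le l/g$. This proves both statements about random codes.

1) Each of the $K$ deterministic codes has entanglement error at most $K\lambda$, and one of them has error at most $\lambda$ against $s=0$. We apply Lemma \ref{lem:main} to that code. We may take $s=0$, since $K\lambda+1/k\le2K\lambda\le1/96$. The first alternative fails, since $\lambda<1/96$. Hence $2K\lambda^2\ge2^{-24}k/q$, as claimed.

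2) We may assume $k\ge2^l/l$. Take $\fr=\cc^k$ and $n:=\lfloor l/(8\log l)\rfloor$. Call $x$ \emph{heavy} if the Hamming ball of radius $l/2$ around $x$ has $p$-measure greater than $1/n$.

Let the jammer draw $n$ independent words from $p$. In each position, independently, he copies the letter of a uniformly chosen one of them. If $x$ is heavy, one of these words lies in its ball with probability at least $1-1/e$. In that case the number of erasures dominates a binomial variable with parameters $\lceil l/2\rceil$ and $1/n$, whose mean is at least $4\log l$. By Chebyshev's inequality there are then at least $2\log l$ erasures with probability $1-o(1)$, and with that many erasures (\ref{eq:G}) bounds the fidelity by $1/l$. For large $l$, every heavy word thus has conditional error at least $\frac12$. So the heavy words have total probability at most $\frac12$.

Now let $s=(0,\dots,0)$, and let $\tau$ be the sum of $p(x)\rho_x^{\omega,\emptyset}$ over the words that are not heavy. Then $\EE\tr(G_{\omega,\emptyset}\tau)\ge\frac12-\frac14$. By (\ref{eq:overlap}) we have $\EE\|\tau\|_2^2\le1/n+2^{-l/2}$. The Cauchy--Schwarz inequality and (\ref{eq:G}) give
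\[
\frac1{16}\le\frac{2^l}k\Big(\frac1n+2^{-l/2}\Big).
\]
For large $l$ this implies $k\le2^{l+8}(\log l)/l$.
\end{proof}

\subsection{Strong subspace codes for the channels $\frj_g$}
In entanglement transmission over $\frj_g$, the labels can carry part of the message. They are then uniformly distributed and serve as a key at no cost. A jammer who knows the input state does not grant this advantage.

\begin{proof}[Proof of Theorem \ref{thm:second}]
We write $|\hat z\rangle$, $z\in\{0,1\}^l$, for the Hadamard basis of $l$ qubits. For words $s\in[g]^l$ and $b\in\{0,1\}^l$ we put $L_{s,b}:=\bigotimes_iL_{s_i,b_i}$.

1) \emph{Entanglement transmission.} Choose $\delta\in(0,\frac12)$ with $h(\delta)<\Delta$. By the classical Gilbert--Varshamov bound there is a code $C\subset\{0,1\}^l$ with $|C|\ge2^{l(1-\Delta)}$ and distance greater than $\delta l$. We encode into the span of all $|x,\hat z\rangle$ with $x\in[g]^l$ and $z\in C$, so that the rate is at least $R_g$. We have
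\begin{equation}\label{eq:images}
2^{l/2}L_{s,b}|x,\hat z\rangle=|x,\widehat{z+b}\rangle\otimes|(b_i1_{x_i\neq s_i})_{i\in[l]}\rangle\otimes|s\rangle .
\end{equation}
Call $x$ \emph{good} for $s$ if the two words agree in at most $\delta l$ positions. The fraction $f$ of words that are not good is at most $2^lg^{-\delta l}$. For good $x$, the vector (\ref{eq:images}) determines $z$ outside at most $\delta l$ positions, hence it determines $z$ and $b$. These vectors are therefore orthonormal.

The receiver reads $s$, applies an isometry that maps (\ref{eq:images}) to $|x,\hat z\rangle\otimes|b\rangle$ for all good $x$, and discards the second factor, which is enlarged as needed. The whole transmission then has a Stinespring isometry $V$ with $V\psi=\psi\otimes v$ on the span of the good basis vectors, for one unit vector $v$. For the maximally entangled vector $\Phi$ this gives
\[
1-F_e(\pi,\Lambda_s)\le\|V\Phi-\Phi\otimes v\|^2\le4f .
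\]
Thus $E_\ent(\frj_g,R_g)\ge\delta\log g-1$, which tends to infinity. The same holds at the rate $R_g+\Delta'$ for every $\Delta'\in(0,\Delta)$. Corollary \ref{cor:exp} then gives $E_\sub(\frj_g,R_g,\kappa)\ge2\Delta'+\kappa$ for large $g$.

2) \emph{Some inputs are predictable.} Consider a deterministic $(l,k)$-code with subspace error $\lambda$. Put $D:=(2g)^l$ and
\[
w(x,y):=\|\cP^\ast(\proj{x,y})\|=\max_{\|\psi\|=1}\langle x,y|\cP(\proj\psi)|x,y\rangle .
\]
Let $\bar w$ be the mean of $w$ over the $D$ pairs $(x,y)\in[g]^l\times\{0,1\}^l$. A positive operator is at most $D$ times its pinching by $D$ orthogonal projections that sum to the identity. Hence
\[
(\mathrm{id}\otimes\cP)(\proj\Phi)\le\frac Dk\sum_{x,y}\cP^\ast(\proj{x,y})^{\mathsf T}\otimes\proj{x,y}\le\frac Dk\,\eins\otimes\sum_{x,y}w(x,y)\proj{x,y}.
\]
We apply $\crr\circ\cn_s$ and use $\langle\Phi,(\eins\otimes X)\Phi\rangle=\tr X/k$ to obtain
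\begin{equation}\label{eq:wlower}
1-\tfrac32\lambda\le F_e(\pi,\Lambda_s)\le(D/k)^2\,\bar w .
\end{equation}
If $\cP$ is isometric, each $\cP^\ast(\proj{x,y})$ has rank at most one, and so $\bar w=k/D$.

3) \emph{Predictable inputs are seen by the environment.} Compose Stinespring isometries of $\cP$ and $\crr$ with the isometry $\sum_bL_{s,b}\otimes|b\rangle$. This gives an isometry $V_s:\cc^k\to\cc^k\otimes\mathcal E$ for $\Lambda_s$. Let $M_y$ project the register $b$ in $\mathcal E$ onto $|\hat y\rangle$. On the channel input, this outcome has the effect $\tilde L^\ast\tilde L$, where $\tilde L:=2^{-l/2}\sum_b(-1)^{b\cdot y}L_{s,b}$. The effect is diagonal in the standard basis, and its entry at $|s,y\rangle$ equals $1$. Therefore
\begin{equation}\label{eq:seen}
\sqrt{w(s,y)}\le\max_{\|\psi\|=1}\|M_yV_s\psi\| .
\end{equation}

4) \emph{The environment sees little.} For an operator $X$ on $\cc^k$ let $\Gamma(X):=\tr_{\cc^k}(V_sX)\in\mathcal E$. For a unit vector $\psi$ put $v_\psi:=\Gamma(\proj\psi)=(\langle\psi|\otimes\eins)V_s\psi$. The error criterion says that $\|V_s\psi-\psi\otimes v_\psi\|\le\sqrt\lambda$. It follows that $\|\Gamma(|\chi\rangle\langle\chi'|)\|\le\sqrt\lambda$ for orthonormal $\chi,\chi'$.

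For unit vectors $\psi,\phi$, the operator $\proj\psi-\proj\phi$ is traceless, of rank at most two and of norm at most one. It is thus zero or of the form $t(|\chi\rangle\langle\chi'|+|\chi'\rangle\langle\chi|)$ with orthonormal $\chi,\chi'$ and $0<t\le1$. This gives $\|v_\psi-v_\phi\|\le2\sqrt\lambda$, and hence
\[
\|M_yV_s\psi\|\le\|M_yv_\psi\|+\sqrt\lambda\le\|M_yV_s\phi\|+4\sqrt\lambda .
\]
Fix $\phi$. For each $s$ we have $\sum_y\|M_yV_s\phi\|^2=1$. Taking quadratic means over $(s,y)$ in (\ref{eq:seen}) yields
\begin{equation}\label{eq:wupper}
\sqrt{\bar w}\le2^{-l/2}+4\sqrt\lambda .
\end{equation}

At rate $R_g$ we have $k/D\ge2^{-l(\Delta+o(1))}$. Since $\Delta<\frac12$, the inequalities (\ref{eq:wlower}) and (\ref{eq:wupper}) force $\lambda\ge2^{-l(2\Delta+o(1))}$. Together with (\ref{eq:keyrate}), this proves $E_\sub(\frj_g,R_g,\kappa)\le2\Delta+\kappa$. For isometric encoders, $\bar w=k/D$ and (\ref{eq:wupper}) force $\lambda\ge2^{-l(\Delta+o(1))}$.
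\end{proof}

\subsection{Optimality of the constants}
\begin{proof}[Proof of Theorem \ref{thm:constants}]
Sufficiency follows from Corollary \ref{cor:exp}, from $E_\sub\le E_\ent$, and from monotonicity in the rate and the key rate. For necessity in the first and third statements it is enough to treat $E_\ent$.

1) Let $c<2$. Take $a\ge18$, $q=2^a$, $R=a-1$ and $E=a/4$. By Theorem \ref{thm:first} there is a $g$ with $E_\ran(\fri_{q,g},R)\ge E$. Since $R-cE\ge a/2-1\ge(a+6)/3$, the same theorem gives $E_\ent(\fri_{q,g},R-cE)\le(cE+7)/2$. This is less than $E$ for large $a$.

2) Let $c<\frac12$. Take $E=\frac12$, $0<\Delta<(1-2c)/4$ and $R=\log(2g)-\Delta$. By Theorem \ref{thm:second} we have $E_\ent(\frj_g,R)\ge E$ for large $g$, while $E_\sub(\frj_g,R-cE)\le2\Delta+c<E$.

3) Let $c<1$. Take $a=6$, $q=2^6$, $R=4$ and $E>4/(1-c)$. By Theorem \ref{thm:first} there is a $g$ with $E_\ran(\fri_{q,g},R)\ge E$. The same theorem and (\ref{eq:keyrate}) give $E_\ent(\fri_{q,g},R,cE)\le4+cE<E$.
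\end{proof}

\end{document}
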